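# Learning Haar Random Quantum Circuits without a Public Gate Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We learn brickwork circuits with independent Haar random gates from copies of their output state. The learner has no list of candidate gates, and the gates are not discretized. On a lattice of any fixed dimension with $n$ sites of $\ell$ qubits, depth $d$ costs time $\operatorname{poly}(n,2^{\ell d})$, provided $2^\ell\ge\operatorname{poly}(d)\log n$. The time is therefore polynomial whenever $\ell d=O(\log n)$ and $\ell$ exceeds a constant multiple of $\log\log n$. Arunachalam, Huang and Sinha obtained this running time for gates drawn from a known list of polynomial size.

Each gate is read off from the kernel of a matrix of lightcone correlations. The main work is to control the errors left by layers that were removed only approximately. The direct estimate amplifies them by $2^{O(\ell d)}$ in every layer. We show that the amplification over all layers together is $\operatorname{poly}(n)2^{O(\ell d)}$.

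## 1 Introduction

Random quantum circuits are candidates for cryptography because their output states seem hard to reverse engineer [FGSY25]. Learning algorithms tell us at which depths this hope fails. Arunachalam, Huang and Sinha [AHS26] gave a polynomial time learner for depth-$d$ brickwork circuits with $2\ell$-qubit gates when $\ell d=O(\log n)$. This is the scale beyond which they expect pseudorandomness to appear.

Their theorem assumes that all gates come from a public list of polynomial size. The list does two jobs. It lets the learner try every candidate, whereas a net of the unitary group has size doubly exponential in $\ell$. It also lets the learner remove each layer exactly, so errors never accumulate. A Haar random circuit offers neither advantage, which raises the question:

> *Can Haar random brickwork circuits be learned from their output states in time $\operatorname{poly}(n,2^{\ell d})$, with no side information about the gates?*

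### 1.1 Main results

We show that they can, once the gates are mildly large. The architecture is that of [AHS26] and is recalled in Section 3.1. Its first $k$ layers act inside disjoint *cubes* of $2^k$ sites.

**Theorem 1.1 (Learning Haar Random Circuits with State Access).** *For every dimension $k$ there is a constant $K$ with the following property. Let $\varepsilon,\delta\in(0,1/2)$, let $d\le0.01n^{1/k}$, and suppose*
$$2^\ell\ge(2d)^K\log(n/\delta).\tag{1.1}$$
*Let $U$ be a depth-$d$, $k$-dimensional brickwork circuit on $n$ sites with independent Haar random gates. Given copies of $|\psi\rangle=U|0^\ell\rangle^{\otimes n}$, an algorithm with sample and time complexity*
$$\operatorname{poly}_k(n,\varepsilon^{-1},\delta^{-1})\,2^{O_k(\ell d)}$$
*outputs a pure state for every cube and a gate for every position in layers $k+1,\dots,d$. With probability at least $1-\delta$ over $U$ and the algorithm:*

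1. *the output gates, applied to the cube states, prepare $|\psi\rangle$ up to trace distance $\varepsilon$;*
2. *after a change of basis on each internal wire, every output gate is within $\varepsilon$ of the true gate in operator norm.*

For $\ell d=O(\log n)$ and inverse polynomial $\delta$, condition (1.1) holds once $\ell\ge K'\log\log n$, for a constant $K'$. Polynomial time thus extends to depth $\Theta(\log n/\log\log n)$.

The changes of basis in item 2 are unavoidable, since they leave $U$ unchanged. For $k=1$ a cube is a first-layer gate, so the output is a brickwork circuit of depth exactly $d$. For $k\ge2$ we do not split the cube states into layers. Each can be prepared inside its cube by $2^{O_k(\ell)}$ two-qubit gates.

The theorem does not cover constant $\ell$. In that regime we do not remove the gate list of [AHS26].

### 1.2 Prior Work and Discussion

The closest results are compared below.

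| Work | Gates | Access | Efficient regime |
|---|---|---|---|
| [FGZ24] | known net, constant locality | unitary queries | $d=O(\log n)$ |
| [KW26] | known list, two qubits | unitary queries | all-to-all, below lightcone saturation |
| [AHS26] | known list, $2\ell$ qubits | state copies | $\ell d=O(\log n)$ |
| **This work** | **Haar measure**, $2\ell$ qubits | state copies | $\ell d=O(\log n)$, $\ell\ge K'\log\log n$ |

**Shallow Circuit Learning.** The worst-case learners of [HLB+24, LL24, KKR24] allow continuous gates. In dimension $k\ge2$ their cost is exponential in the width of a lightcone, which here is $\Theta(\ell d^k)$ qubits. Fefferman, Ghosh and Zhan [FGZ24] introduced gate-by-gate removal for random circuits. For Haar gates they recover one layer, and they discretize the gates in order to continue.

**MPS Learning Algorithms.** For $k=1$, matrix product state tomography, going back to [CPF+10], also needs no gate list. It recovers neither the gates nor a circuit of the original depth.

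**Our work.** We take three things from [AHS26]: the test based on lightcones that barely touch, witness circuits built from Bell pairs and swaps, and their anticoncentration inequality. The second moment calculus is standard [HL09, NVH18], as is reading a circuit sideways [BCP25]. Negative moments were multiplied along paths in [FGZ24, AHS26]. The new ingredients are the recovery of a gate from a kernel, the singular value bound that makes this stable, and the control of errors across layers.

### 1.3 Overview of the Learning Algorithm

Let $G$ be a last-layer gate on sites $B,C$. Choose a distant site $D_+$ whose lightcone meets that of the input $C$ but misses that of the input $B$. The operators $G(R\otimes I)G^\dagger$ are then uncorrelated with $D_+$. This remains true after multiplying them by operators on a set $A$ to the left of $B$.

We show that no other operators on $BC$ have this property. They therefore form the kernel of a matrix that we can estimate, and this kernel determines $G$ up to single-site unitaries on its inputs.

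### 1.4 Overview of the Stability Proof

The entries of this matrix are exponentially small in $\ell d$. The key observation is that the first-order effect of an earlier error is also exponentially small, because it has to travel to $D_+$ too.

To match the two scales, we correlate with a second distant site $D_-$ on the other side. Signal and error must then both follow four nearly straight paths. We show that an error $j$ layers up costs only $2^{O(\ell j)}$ relative to the signal. These costs multiply to $2^{O(\ell d)}$ along any chain of gates.

## 2 LLM Methodology

The results, proofs and text of this paper were produced by an LLM. They have not been independently verified.

## 3 Preliminaries

### 3.1 Notation

Put $q=2^\ell$ and $p=1/(q^2+1)$. Implied constants depend only on $k$. The constant $K$ is chosen last, so $q$ exceeds any fixed polynomial in $d$ that we need.

The sites form $(\mathbb Z/w\mathbb Z)^k$, with $w=n^{1/k}$ even. Layer $t=(s-1)k+a$, where $a\in[k]$, is the $s$-th layer of *direction* $a$. It has a gate on $x,x+e_a$ whenever $x_a\equiv s\pmod2$. Since $w\ge100d$, no region below wraps around the lattice.

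A *wire* is a site at a time $\tau$, that is, after layer $\tau$. Its *past* is its backward lightcone. Operators on wires are taken in the Heisenberg picture, and $\langle\cdot\rangle$ is the expectation in the all-zero input. Operators with disjoint pasts are uncorrelated. With $\tilde O=O-\langle O\rangle$, define
$$Y(P,O_+,O_-)=\langle P\,\tilde O_+\tilde O_-\rangle .$$

We write $\mathcal L(S)$ for the operators on $S$, with the Hilbert–Schmidt norm $\|\cdot\|_2$, and $\mathcal L_0(S)$ for the traceless ones. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are in decreasing order. An *average over $S$* is an average over the Pauli operators whose support, as a set of wires, is exactly $S$. Finally, $\mathcal F_\tau$ is the sigma-algebra generated by the first $\tau$ layers.

### 3.2 Concentration and Anticoncentration

**Fact 3.1** ([Mec19, Theorem 5.17]). *If $f$ is real and $1$-Lipschitz on $\mathrm U(m)$ for $\|\cdot\|_2$, then under Haar measure $\Pr[|f-\mathbb Ef|\ge u]\le2e^{-\Omega(mu^2)}$.*

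**Fact 3.2** ([Tro12, Theorem 7.1]). *The average of $r$ Hermitian $N\times N$ martingale differences of norm at most $1$ has norm at most $\theta$, except with probability $2Ne^{-r\theta^2/8}$.*

**Fact 3.3** ([AHS26, Theorem 1.2 and its multigate extension]). *Let $f\not\equiv0$ be a polynomial in the entries of $r$ independent Haar elements of $\mathrm U(m)$ and their conjugates, of degree at most $D$ in each element. For $\epsilon\in(0,1)$,*
$$\Pr\big[|f|\le\epsilon\sup|f|\big]\le(1+64m^2)^r\epsilon^{1/(48\pi D)}.$$

### 3.3 Second Moments

In second moments, a Haar gate replaces a nonidentity Pauli on its outputs by a uniform nonidentity Pauli on its inputs [HL09]. We record this by independent *marks*. A gate above layer 1 drops its left input with probability $p$, drops its right input with probability $p$, and otherwise keeps both. A gate of layer 1 is itself dropped with probability $p$.

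The *cluster* of a set $S$ of wires consists of the gates reached from $S$ by moving down through kept wires. It is *cleared* if all its first-layer gates are dropped. A nonidentity Pauli has mean square expectation $p$ in a Haar state on two sites. Hence
$$\mathbb E\big[\text{average of }\langle P\rangle^2\text{ over }S\big]=\Pr[\text{the cluster of }S\text{ is cleared}].\tag{3.1}$$

## 4 Haar Random Gates of Large Dimension

We first show that weighted second moments are close to their means.

**Lemma 4.1 (Relative Concentration).** *Let $X$ be a fixed operator and $V$ a circuit of $N$ independent Haar two-site gates, with $q/N^2$ sufficiently large. Let $F=\sum_P\omega(P)|\operatorname{Tr}(PVXV^\dagger)|^2$, where $\omega(P)\ge0$ depends only on the support of the Pauli $P$. Then $\frac12\mathbb EF\le F\le2\mathbb EF$, except with probability $2Ne^{-\Omega(q/N^2)}$.*

*Proof.* Let $F_i$ be the expectation of $F$ given the first $i$ gates. By Section 3.3 it has the same form as $F$, with other weights. Fix the first $i-1$ gates, and let the next gate $G$ act on $x,y$.

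Then $F_i$ is a nonnegative constant plus a nonnegative combination of terms $\|\Pi(GRG^\dagger)\|_2^2$. Here $R\in\mathcal L_0(xy)$, and $\Pi$ projects onto the Paulis with support $\{x\}$, $\{y\}$ or $\{x,y\}$.

For support $\{x\}$, the term has mean $p\|R\|_2^2$ and square root $q^{-1/2}\|\operatorname{Tr}_yGRG^\dagger\|_2$. Cauchy–Schwarz gives $\|\operatorname{Tr}_y(EE')\|_2\le\|E\|_2\|E'\|_2$. So the square root is Lipschitz with constant $2q^{-1/2}\|R\|_2\le3\sqrt{qp}\|R\|_2$. Support $\{y\}$ is symmetric. For $\{x,y\}$ the mean is $(1-2p)\|R\|_2^2$ and the constant is $2\|R\|_2$.

Thus $\sqrt{F_i}$ is $3\sqrt{qF_{i-1}}$-Lipschitz and has second moment $F_{i-1}$. By Fact 3.1 with $m=q^2$, it lies in $(1\pm\frac1{10N})\sqrt{F_{i-1}}$ except with probability $2e^{-\Omega(q/N^2)}$. Take a union bound over $i$. ∎

Anticoncentration of a determinant says little about the least singular value, because the degree is large. It does control a constant fraction of the singular values. Put $\alpha=1/2000$.

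**Lemma 4.2 (Many Singular Values).** *Let $M$ have $N$ columns, with entries of degree at most $4$ in each of $O(1)$ independent Haar gates. Let $r\in[2\beta N,N]$ be even, and let $\lambda$ be the supremum of $\sigma_r(M)$ over the gates. There is a function $\kappa\ge1$ of the gates with $\mathbb E\kappa^\alpha\le q^{O(1)}$ such that*
$$\sigma_{r/2}(M)\,\|M\|\ge\frac{2\beta\lambda^2}{e\kappa}.$$

*Proof.* Let $f$ be the $r$-th elementary symmetric function of the eigenvalues of $M^\dagger M$. It has degree at most $8r$ in each gate. Put $\kappa=(\sup f/f)^{1/r}$, or $\kappa=1$ if $f\equiv0$. Fact 3.3 gives $\Pr[\kappa\ge u]\le q^{O(1)}u^{-1/(384\pi)}$, and hence the moment bound. The inequality follows from $\sup f\ge\lambda^{2r}$ and $f\le(eN/r)^r(\|M\|\sigma_{r/2})^r$. ∎

One further gate on each site turns a constant fraction of the directions into all of them.

**Lemma 4.3 (From Many Directions to All).** *Fix constants $m\ge0$ and $\beta>0$. Let $W,V_1,\dots,V_m$ be independent Haar gates on disjoint wires, with outputs $(C,C')$ and $(A_i,B_i)$. Let $V$ be their tensor product and $\Omega$ the set of their inputs. Let $\Pi$ be a fixed projector on $\mathcal L(\Omega)$ of rank at least $\beta\dim\mathcal L(\Omega)$.*

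*Except with probability $q^{O(1)}e^{-\Omega(q)}$, every $R\in\mathcal L(B_1\cdots B_m)\otimes\mathcal L_0(C)$ has a matrix unit $O$ on $A_1\cdots A_m$ with*
$$\big\|\Pi\big(V^\dagger(O\otimes R\otimes I_{C'})V\big)\big\|_2^2\ge\tfrac\beta4\|R\|_2^2.$$

*Proof.* Put $\theta=\beta/(24(m+1))$. For $i\le\lfloor\theta q\rfloor$ consider the isometries
$$\iota_i(R)=V_1^\dagger(|2i-1\rangle\langle2i|\otimes R)V_1,\qquad R\in\mathcal L(B_1).$$
Condition on the vectors $V_1^\dagger|x,b\rangle$ with $x\le2i-2$, and let $H$ be their orthogonal complement. Then $\iota_i$ maps into $\mathcal L_0(H)$, and its law is invariant under the irreducible action of $\mathrm U(H)$ on that space.

By Schur's lemma, the conditional mean of $\iota_i^\dagger\Pi\iota_i$ is the identity tensored with the normalized partial trace of $\Pi$ over $\mathcal L_0(H)$. We have $\dim\mathcal L_0(H)\ge(1-5\theta)q^4$. So this partial trace is within $5\theta$ of the normalized partial trace $\Pi'$ over the whole tensor factor. Fact 3.2 now gives, with the required probability,
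$$\operatorname{avg}_i\iota_i^\dagger\Pi\iota_i\succeq I\otimes\Pi'-6\theta I.$$

Repeat with $V_2$ and $\Pi'$, and so on. The argument uses only $0\preceq\Pi'\preceq I$, and the averaging maps are unital and preserve order. We obtain the lower bound $I\otimes\Pi_0-\frac\beta4I$. Here $0\preceq\Pi_0\preceq I$ is deterministic, acts on the factor belonging to $W$, and has normalized trace at least $\beta$.

Finally let $\iota(R)=q^{-1/2}W^\dagger(R\otimes I)W$ on $\mathcal L_0(C)$. For a unit $R$, the function $\langle\iota R,\Pi_0\iota R\rangle$ is $4q^{-1/2}$-Lipschitz in $W$. Its mean does not depend on $R$ and is at least $\beta-2q^{-4}$. By Fact 3.1 it deviates by $\beta/8$ with probability $e^{-\Omega(q^3)}$. A union bound over a $\frac14$-net of size $9^{2q^2}$ gives $\iota^\dagger\Pi_0\iota\succeq\frac\beta2I$. The claimed inequality therefore holds on average over the matrix units used above. ∎

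For a gate $G$, let $G^{\mathrm R}$ have entry $\langle x,y|G|x',y'\rangle$ in row $(x,x')$ and column $(y,y')$. Let $G^0$ be the $q\times q$ matrix with entries $\langle x,y|G|0,0\rangle$.

**Lemma 4.4 (Sideways Inversion).** *Let $G$ be Haar and $\xi\in(0,1)$. Except with probability $O(q^6\xi)$, both $G^{\mathrm R}$ and $G^0$ have inverses of norm at most $3q^3/\xi$.*

*Proof.* Let $M$ be either matrix and put $f(G)=\det M$. This is a holomorphic polynomial of degree $D\le q^2$. It is nonzero at a swap, or at a gate preparing a Bell pair, and so is nonzero almost surely.

Write $d\log f=\operatorname{Tr}(J\,dG)$, so that $\|J\|_2=\|M^{-1}\|_2$. For a two-site Pauli $P$, the derivative of $\log f(e^{i\theta P}G)$ at $\theta=0$ is $i\operatorname{Tr}(GJP)$.

We can write $f(e^{i\theta P}G)=e^{-iD\theta}h(e^{i\theta})$ with $\deg h\le2D$. The logarithmic derivative has modulus at most $3D/\xi$ unless $e^{i\theta}$ is within $\xi$ of a root of $h$. By invariance of Haar measure, $|\operatorname{Tr}(GJP)|\le3D/\xi$ except with probability $O(D\xi)$. Take a union bound over the $q^4$ Paulis, and use $\|J\|_2^2=q^{-2}\sum_P|\operatorname{Tr}(GJP)|^2$. ∎

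The last lemma replaces the search through a gate list.

**Lemma 4.5 (Decoding a Gate).** *Let $G$ be any gate, and let $\Phi$ be the orthogonal projector onto $\mathcal A=G(\mathcal L(B)\otimes I)G^\dagger$. Suppose we are given a projector $\hat\Phi$ with $\|\hat\Phi-\Phi\|\le\theta$, where $\theta$ is below a fixed inverse polynomial in $q$. In time $\operatorname{poly}(q,\log\frac1\theta,\log\frac1\xi)$ we can find, with probability $1-\xi$, a unitary within $q^{O(1)}\theta$ of $G(u\otimes v)$ for some unitaries $u,v$.*

*Proof.* Draw a Hermitian $H$ with density proportional to $e^{-\operatorname{Tr}H^2/2}$. Then $\Phi(H)=q^{-1/2}G(h\otimes I)G^\dagger$, where $h$ has the same kind of density in dimension $q$.

With probability at least $3/4$ we have $\operatorname{Tr}h^2\le4q^2$. On this event, raising the top eigenvalue by $1/q$ increases the Vandermonde factor of the eigenvalue density, and lowers the Gaussian factor by at most $e^3$. So the top gap of $h$ is at least $1/q$ with constant probability.

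Resample until $\|H\|_2\le100q^2$ and the Hermitian part of $\hat\Phi(H)$ has a gap of at least $q^{-2}$ below its top $q$ eigenvalues. The corresponding spectral projector $\hat\pi$ is $q^{O(1)}\theta$-close to some $\pi=G(|z\rangle\langle z|\otimes I)G^\dagger$. Hence $R\mapsto\hat\Phi(R\hat\pi)\hat\pi$ is $q^{O(1)}\theta$-close to the projector onto the $q$-dimensional space $\mathcal A\pi$.

Diagonalizing gives, to this accuracy, orthonormal bases $G(z\otimes v_c)$ of the range of $\pi$ and $q^{-1/2}G(|u_b\rangle\langle z|\otimes I)G^\dagger$ of $\mathcal A\pi$. Applying the second to the first and rescaling gives the columns $G(u_b\otimes v_c)$. Return the unitary polar factor of the resulting matrix. ∎

## 5 Learning Haar Random Circuits with State Access

**Setup.** If $d\le k$, tomography of the cubes suffices, so assume $d>k$.

Imagine every gate replaced by a swap, and call the trajectory of an input a *strand*. A strand has a velocity $v\in\{\pm1\}^k$ and moves by $v_be_b$ in each layer of direction $b$. A gate of direction $b$ is the crossing of two strands whose velocities differ only in coordinate $b$. We call the velocities $\pm\mathbf 1$ *diagonal*. Each cube emits one strand of each velocity.

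Fix a position $g$ in layer $t=(s-1)k+a$ with $s\ge2$. Let its gate $G$ act on $B$ and $C=B+e_a$, and translate coordinates so that $B=0$. We choose a large constant $c_1$, and then a much larger constant $t_0$. The position is *high* if $t>t_0$, and *low* otherwise. Its test uses the set
$$A=\{x:-2u\le x_a\le-1,\ |x_b|\le2\text{ for }b\ne a\}$$
and one or two distant sets, as follows.

- **Low positions.** Take $u=s$ and $\Delta_+=\{x:2s-2\le x_a\le4s-1,\ |x_b|\le2\text{ for }b\ne a\}$. The factor $\tilde O_-$ is omitted from $Y$.
- **High positions.** Take $u=2^k+2$. Let $\tau_0$ be the multiple of $k$ with $c_1\le t-\tau_0<c_1+k$. Layers $\tau_0+1,\dots,\tau_0+k$ connect $B$ to a cell of $2^k$ sites.
  - Let $F_-$ be the wire of this cell at time $\tau_0$ with velocity $+\mathbf 1$.
  - Let $F_+$ be its wire with velocity $-\mathbf 1$, translated along $e_a$ so that its strand has $x_a=1$ at time $t-1$.
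  - The strand of $F_\pm$ starts in some cube. Let $D_\pm$ be the wire at time $t-1$ on the strand of opposite velocity from that cube.
  - Let $\Delta_\pm$ be the two sites of the layer-$t$ gate at $D_\pm$.

For a high position, $D_\pm=\pm(2t/k)\mathbf 1+O(1)$, and $\Delta_+$ has $a$-coordinates $2s-2$ and $2s-1$.

Define a linear map $T_g$ on $\mathcal L(BC)$ by
$$T_g(R)=\big(Y(O_AR,O_+,O_-)\big)_{O_A,O_+,O_-},$$
where $O_A$ and $O_\pm$ range over the Paulis on $A$ and $\Delta_\pm$, and all operators act at time $t$. These sets have $O(1)$ sites and are unions of layer-$t$ gates. So, up to unitary changes of basis, we may equally read $T_g$ at time $t-1$.

**Lemma 5.1 (Kernel).** *$T_g$ vanishes on $\mathcal A_g=G(\mathcal L(B)\otimes I)G^\dagger$.*

*Proof.* At time $t-1$, the sets $A$, $B$ and $\Delta_-$ lie in $\{x_a\le0\}$, so their past lies in $\{x_a\le s-2\}$. The past of $\Delta_+$ lies in $\{x_a\ge s-1\}$. Each entry therefore has the factor $\langle\tilde O_+\rangle=0$. ∎

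Let $\sigma_g$ be the least singular value of $T_g$ on $\mathcal A_g^\perp$. At time $t-1$ this space is $\mathcal L(B)\otimes\mathcal L_0(C)$. Define the scale $Z_t$ by
$$Z_t^2=4^tp^{3t}\quad(k=1),\qquad Z_t^2=p^{4t}\quad(k\ge2).$$
Our two key statements say that nearby correlations are at most about $Z_t$, and that $\sigma_g$ is at least about $Z_t$.

**Lemma 5.2 (Correlation Scale).** *With probability at least $1-\delta/10$, the following hold at every high position.*

*(a) Let $\rho\ge1$. Let $S_0,S_+,S_-$ be sets of wires within distance $\rho$ of $B,D_+,D_-$ respectively, each at a single time in $[\tau_0,t-1]$. The average of $Y^2$ over these three supports is at most $q^{O(\rho)}Z_t^2$.*

*(b) For $S_0=\{F_-,F_+\}$ and $S_\pm=\{D_\pm\}$, the average is at least $q^{-O(1)}Z_t^2$.*

**Lemma 5.3 (Singular Value Gap).** *Each high position has an $\mathcal F_{t-1}$-measurable variable $\kappa_g\ge1$ with $\mathbb E[\kappa_g^\alpha\mid\mathcal F_{\tau_0}]\le q^{O(1)}$. With probability at least $1-\delta/4$,*
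$$\sigma_g\ge q^{-O(1)}Z_t/\kappa_g\ \text{ for all high }g,\qquad\sigma_g\ge(\delta/nq)^{O(1)}\ \text{ for all low }g.$$

**Learning Algorithm.** The accuracy $\eta$ is fixed in the proof below.

> For $t=d,d-1,\dots,k+1$:
>
> 1. **Undo the learned layers.** Apply their inverses to fresh copies of $|\psi\rangle$.
> 2. **Estimate.** For each position $g$ in layer $t$, estimate the matrix defining $T_g$ on these copies to accuracy $\eta$, by tomography of $O(1)$ sites. Call the result $\hat T_g$.
> 3. **Decode.** Apply Lemma 4.5 to the span of the $q^2$ lowest right singular vectors of $\hat T_g$, obtaining $\hat G_g$.
>
> Finally undo all learned layers, estimate the marginal of each cube to accuracy $\eta$, and return its top eigenvector.

To analyze it, let $g$ be high and let $h$ be a position in a layer $t_h>t_g$. Define
$$N(h,g)^2=\sum\Big(|Y([Q,H],O_+,O_-)|^2+|Y(Q,[O_+,H],O_-)|^2+|Y(Q,O_+,[O_-,H])|^2\Big).$$
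The sum runs over Paulis $H$ on the inputs of $h$, and Paulis $Q$ on $A\cup B$ and $O_\pm$ on $\Delta_\pm$ at time $t_g-1$. This quantity depends only on the circuit, and not on the run of the algorithm.

**Lemma 5.4 (Chains).** *With probability at least $1-\delta/4$,*
$$\sum_{g_1,\dots,g_m}\kappa_{g_m}\prod_{i<m}\frac{\kappa_{g_i}N(g_{i+1},g_i)}{Z_{t_{g_i}}}\le(n/\delta)^{O(1)}q^{O(d)},$$
*where the sum is over all sequences of high positions with increasing layers.*

*Proof of Theorem 1.1.* Assume the conclusions of Lemmas 5.3 and 5.4. Run the tomography and decoding steps so that they all succeed with probability $1-\delta/2$.

We construct inductively single-site unitaries on the wires, equal to the identity at time $d$, such that
$$\hat G_h=u_{\rm out}\,G_h\,e^{-iH_h}u_{\rm in}^\dagger.$$
Here $H_h$ is Hermitian and acts on the inputs of $h$. Put $\epsilon_h=\|H_h\|$. Take $\eta=(nd\epsilon_*)^2$ for a small $\epsilon_*$, and suppose that $\epsilon_h\le\epsilon_*$ above layer $t$.

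Up to the single-site unitaries at time $t$, the state in step 1 is the true state at time $t$, acted on by an ordered product of the Heisenberg operators $e^{iH_h}$. The single-site unitaries only change bases in $T_g$ and supply $u_{\rm out}$, so we suppress them. Thus
$$\|\hat T_g-T_g\|\le q^{O(1)}\big(nd\max_h\epsilon_h+\eta\big).\tag{5.1}$$
If this is at most $\sigma_g/2$, the projector used in step 3 is within $2\|\hat T_g|_{\mathcal A_g}\|/\sigma_g$ of the projector onto $\mathcal A_g$. If that is small enough for Lemma 4.5, we obtain $u_{\rm in}$ and
$$\epsilon_g\le q^{O(1)}\|\hat T_g|_{\mathcal A_g}\|/\sigma_g+\eta.\tag{5.2}$$
The last term covers finite precision and the compilation of $\hat G_g$ into $\operatorname{poly}(q,\log\frac1\eta)$ elementary gates.

For high $g$, expand the entries of $\hat T_g|_{\mathcal A_g}$ in the operators $H_h$. The constant term vanishes by Lemma 5.1. The linear term consists of the three commutator expressions in $N(h,g)$, and each Pauli coefficient of $H_h$ has modulus at most $\epsilon_h$. The remainder is $O((nd\epsilon_*)^2)=O(\eta)$. Hence
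$$\epsilon_g\le q^{O(1)}\frac{\kappa_g}{Z_t}\Big(\sum_hN(h,g)\epsilon_h+\eta\Big).$$

Unroll this recursion, and use Lemma 5.4 and $Z_t\ge q^{-O(d)}$. We get $\epsilon_g\le\Lambda\eta$ with $\Lambda=(n/\delta)^{O(1)}q^{O(d)}$. There are only $O(1)$ low layers, and by (5.1) and (5.2) each costs a factor $(nq/\delta)^{O(1)}$. After enlarging $\Lambda$, we have $\epsilon_g\le\Lambda\eta$ and $\sigma_g\ge1/\Lambda$ at every position.

Choose $\epsilon_*=\varepsilon(\Lambda ndq)^{-c}$ for a large constant $c$. Then both smallness conditions hold and $\Lambda\eta\le\epsilon_*$. This closes the induction and proves item 2.

The fully undone state is within $nd\epsilon_*$ of a product of pure cube states. It is therefore within $O(n^2d\epsilon_*)\le\varepsilon$ of the product that we output, which proves item 1. The total cost is $\operatorname{poly}(n,q,1/\eta,\log\frac1\delta)$. ∎

### 5.1 Proof of the Correlation Scale (Lemma 5.2)

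We apply Lemma 4.1 to two families of averages, with supports within distance $O(d)$ of some position.

1. We compare the average of $\langle P\rangle^2$ over a support at a single time with its expectation.
2. We compare the average of $Y^2$ over three supports with its expectation given $\mathcal F_\tau$, whenever their pasts are disjoint at time $\tau$.

In the second case the lemma applies because $Y$ is trilinear. Its values at time $\tau$ are the Pauli coefficients of an operator $X$, and the later gates in the three pasts conjugate $X$.

There are $n2^{O(d^k)}$ averages, each involving $O(d^{k+1})$ gates. By (1.1), all comparisons hold within a factor $2$ with probability $1-\delta/10$. We assume this below.

#### 5.1.1 Upper Bound

We may assume $\rho\ge c_1$. Since $|Y|\le4$ and $Z_t\ge q^{-O(t)}$, we may also assume that $\rho/t$ is below any fixed constant. Choose $\tau=O(\rho)$ so that the three pasts are disjoint at time $\tau$. It suffices to bound the expectation given $\mathcal F_\tau$.

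Consider Paulis $P,O_+,O_-$ at time $\tau$ in these pasts. Then $Y=0$ unless the past of $P$ meets the pasts of both $O_+$ and $O_-$. All coordinates in the past of $S_0$ are at most $t/k+O(\rho)$, and all coordinates in the past of $S_+$ are at least $t/k-O(\rho)$. The other side is symmetric. So $Y=0$ unless
$$\text{for both signs, }P\text{ and }O_\pm\text{ each act on a site within }O(\rho)\text{ of }\pm(t/k)\mathbf 1.\tag{5.3}$$
Expanding the centered operators also gives
$$Y^2\le4\big(\langle PO_+O_-\rangle^2+\langle PO_+\rangle^2\langle O_-\rangle^2+\langle PO_-\rangle^2\langle O_+\rangle^2+\langle P\rangle^2\langle O_+\rangle^2\langle O_-\rangle^2\big).\tag{5.4}$$

**Dimension one.** For a triple $J$ of intervals, let $\mu(J)$ be $q^{-|J|}$ times the sum of $Y^2$ over all Paulis supported inside them. Our average is at most $q^{O(\rho)}\mu(J)$ for the intervals of radius $\rho$.

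Average a gate on sites $x\in J$ and $y\notin J$. By Section 3.3, this replaces $\mu(J)$ by
$$qp\,\big(\mu(J\setminus x)+\mu(J\cup y)\big).$$
Other gates leave $\mu$ unchanged. So after the first step, each of the six endpoints moves by $\pm1$ per layer, with weight $qp\le\sqrt p$. If an interval disappears, the contribution is zero.

At time $\tau$ we have $\mu\le16$, by (5.4) and the purity bound $\sum_{\operatorname{supp}P\subseteq S}\langle P\rangle^2\le q^{|S|}$. By (5.3), the four inner endpoints must enlarge their intervals in all but $O(\rho)$ steps. This leaves $d^{O(\rho)}4^t$ histories, each of weight at most $p^{3t-O(\rho)}$, as required.

**Dimension at least two.** Run the marks down to time $\tau$. By (5.3), the clusters must contain four paths, which we call *arms*. Two lead from $S_0$ to the vicinities of $\pm(t/k)\mathbf 1$, and one leads from each $S_\pm$ to the vicinity of $\pm(t/k)\mathbf 1$.

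The three clusters are independent above time $\tau$, so each term of (5.4) factorizes. We apply the first family of comparisons and (3.1) to each factor. Part (a) then follows from the next claim.

**Claim 5.5.** *Take the union of some of $S_0,S_+,S_-$, and let $i$ be the number of arms they require. The probability that its cluster is cleared and contains these arms is at most $q^{O(\rho)}p^{it}$.*

*Proof.* An arm has displacement $\pm(t/k)\mathbf 1+O(\rho)$. So all but $O(\rho)$ of its wires have one fixed diagonal velocity, and it stays within $O(\rho)$ of the line $\mathbb R\mathbf 1$. There are $(2d)^{O(\rho)}\le q^{O(\rho)}$ choices of arms. Fix one.

Call two strands that cross in layer 1 a *pair*. A *cut* is a dropped wire or a dropped first-layer gate. Each cut belongs to exactly one pair, and a pair has at most $2d$ possible cuts. Any $r$ specified cuts occur together with probability at most $p^r$. If a gate lies in a cleared cluster, then following either of its strands downward leads to a cut.

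Let $c_2$ be a large constant. Call a gate of an arm *regular* if its layer is in $[c_2\rho,t-c_2\rho]$ and the arm follows one diagonal strand for $10k$ layers on each side of it. Each arm has $t-O(\rho)$ regular gates.

The *primary* of a regular gate is the other strand through it. Its *secondary* is the strand that crosses the primary one layer earlier. Since $k\ge2$, their velocities differ from that of the arm in exactly one and exactly two coordinates. In particular, a primary is not diagonal. We need two facts:

1. Primaries of distinct regular gates lie in distinct pairs, and these pairs contain no secondary.
2. Each pair contains the secondaries of only $O(1)$ regular gates.

First consider one arm. In one coordinate, both the primary and the secondary move against the arm at full speed. After $10k$ layers, in either time direction, the arm can no longer come within distance $2$ of them. Within those layers the arm is straight. There each primary crosses it once, and primaries and secondaries have different velocities. This proves fact 2. It also shows that a primary strand plays no second role on its own arm.

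Now let a primary of velocity $v$ belong to a gate at time $\tau_1$. Suppose a strand of the same pair, of velocity $v'$, is the primary or secondary of a regular gate at time $\tau_2$. Then $v\tau_1-v'\tau_2$ is within $O(\rho)$ of $\mathbb R\mathbf 1$, with a constant independent of $c_2$.

If the two strands differ, then $v'$ is $v$ with its first coordinate negated. The first two coordinates of $v\tau_1-v'\tau_2$ then differ by at least $2\min(\tau_1,\tau_2)\ge2c_2\rho$, a contradiction. If the strands coincide, then $\tau_2=\tau_1+O(\rho)$, because $v$ is not diagonal. At such times distinct arms are $2c_2\rho/k-O(\rho)$ apart, so both gates lie on the same arm. This proves fact 1.

Let there be $r$ regular gates, and specify the $j$ of them that keep their primary input. The other $r-j$ gates give specified cuts. For each of the $j$ gates, the preceding gate on the primary is in the cluster, so both the primary and the secondary have cuts. By the two facts, the probability is at most $p^{r-j}(2dp)^{j+\gamma j}$ for a constant $\gamma>0$. Summing over the specified set gives
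$$p^r\big(1+2d(2dp)^\gamma\big)^r\le2p^r,$$
by (1.1) and $r\le4d$. Since $r\ge it-O(\rho)$, the claim follows. ∎

#### 5.1.2 Lower Bound

At time $k$, the strands of $F_\pm$ and $D_\pm$ occupy opposite corners $f_\pm,f'_\pm$ of a cube. We first bound the covariance between opposite corners $f,f'$.

In layers $k,\dots,2$, let the paths from both corners keep only the input on the lower side of the cube. They reach the same first-layer gate, so $\{f,f'\}$ is cleared with probability at least $p^{2k-1}$.

Let $z_b$ be the probability that a single wire at time $b\le k$ is cleared. The two inputs of its gate have disjoint pasts. Thus $z_1=p$ and $z_b\le2pz_{b-1}+z_{b-1}^2$, which gives $z_k\le(3p)^k$.

So the average of $\langle PP'\rangle^2$ over the two corners is at least $p^{2k-1}/2$, while that of $\langle P\rangle^2\langle P'\rangle^2$ is $O(p^{2k})$. The average squared covariance is therefore at least $p^{2k-1}/8$.

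The pasts of $S_0,S_+,S_-$ are disjoint at time $k$. We bound the expectation given $\mathcal F_k$ from below by selecting some configurations of marks.

For $k\ge2$, let every gate above time $k$ on the four strands keep only the input on that strand. This has probability at least $p^{4t}$. At time $k$, $Y$ is then the product of the two covariances, which proves (b).

For $k=1$, let all gates in the clusters above time 1 keep both inputs, with one optional exception. In each layer, the gate of the cluster of $D_\pm$ farthest from $B$ may keep only its input nearer to $B$. This gives $4^{t-2}$ histories.

Suppose the option is declined $j$ times in total. By (1.1) the history has probability at least $\frac12p^{2t-j}$, and it reaches at most $t+j+O(1)$ first-layer gates. At time 1, $Y$ is the product of the two covariances and the expectation of a Pauli on the other gates reached. The last factor has average square at least $\frac12p^{t+j+O(1)}$. Each history thus contributes at least $p^{3t+O(1)}$, which proves (b). ∎

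### 5.2 Proof of the Singular Value Gap (Lemma 5.3)

Let $\mathbf B$ be the $m=2^{k-1}$ sites connected to $B$ by layers $t-k+1,\dots,t-1$, and put $\mathbf A=\mathbf B-e_a$. Let $V_1,\dots,V_m$ be the gates of layer $t-k$ joining $\mathbf A$ to $\mathbf B$. Let $W$ be the gate of layer $t-1$ at $C$, and let $\Omega$ be the inputs of these $m+1$ gates.

Let $A'=A\setminus\mathbf A$, at time $t-1$. Define
$$M(\Xi)=\big(Y(O_{A'}\Xi,O_+,O_-)\big)_{O_{A'},O_+,O_-},\qquad\Xi\in\mathcal L(\Omega),$$
with rows indexed by Paulis at time $t-1$. This matrix has $N=q^{2|\Omega|}$ columns and does not depend on $W,V_1,\dots,V_m$.

Let $r\ge2\beta N$ be even, for a constant $\beta>0$. Apply Lemma 4.3 to the projector onto the top $r/2$ right singular vectors of $M$. Layers $t-k+1,\dots,t-1$ act within $\mathbf A$ and within $\mathbf B$. So $\mathcal L(B)$ pulls back into $\mathcal L(\mathbf B)$, and the matrix unit from the lemma is an operator on $\mathbf A$ at time $t-1$. We conclude that
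$$\sigma_g\ge q^{-O(1)}\sigma_{r/2}(M).\tag{5.5}$$
By (1.1), all uses of Lemma 4.3 in this section succeed together with probability $1-\delta/20$.

In view of Lemma 4.2, we now look for one choice of gates at which $M$ has $\Omega(N)$ large singular values.

#### 5.2.1 High Positions

Call a gate *free* if it is in layers $\tau_0+1,\dots,t-1$ and within distance $10c_1$ of $B$. For large $t_0$, no free gate is in the past of $\Delta_\pm$. Fix all other gates, and let $\kappa_g$ be given by Lemma 4.2, with $r$ as determined below. It has the stated measurability and conditional moment.

Assume the conclusion of Lemma 5.2. Part (a), with $S_0$ at time $\tau_0$ and $\rho=O(1)$, gives $\|M\|\le q^{O(1)}Z_t$. It remains to find free gates with
$$\sigma_r(M)\ge q^{-O(1)}Z_t,\qquad r=\Omega(N).\tag{5.6}$$

A nonidentity Pauli on one site is a sum of $q$ operators $|v\rangle\langle u|$ with $u,v$ orthonormal. So part (b) provides Paulis $O_\pm$ and orthonormal pairs $u_\pm,v_\pm$ such that
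$$y=Y\big(|v_-\rangle\langle u_-|_{F_-}\otimes|v_+\rangle\langle u_+|_{F_+},O_+,O_-\big)$$
has modulus at least $q^{-O(1)}Z_t$. Near $B$ at time $\tau_0$, write $Y(\cdot,O_+,O_-)=\operatorname{Tr}(\,\cdot\,X)$. The corresponding rows of $M$ are obtained by passing $X$ through the free gates and tracing out everything except $\Omega\cup A'$.

We have no control over $X$, so we will overwrite it using maps that are not unitary.

**Claim 5.6.** *Split the input space of a gate into two orthogonal halves, and likewise its output space. For $i=0,1$, let $E_i$ be a contraction from input half $i$ to output half $i$, extended by zero. Then $X\mapsto E_0XE_1^\dagger$ is a linear combination of $12$ unitary conjugations, with coefficients of total modulus $1$.*

*Proof.* By the singular value decomposition, each $E_i$ is the average of two unitaries between the halves. For such unitaries $U_0,U_1$, every $U_0+\zeta U_1$ with $|\zeta|=1$ is unitary, and
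$$U_0XU_1^\dagger=\tfrac13\sum_{\zeta^3=1}\zeta\,(U_0+\zeta U_1)X(U_0+\zeta U_1)^\dagger.\qquad∎$$

Split each site into a flag qubit and a payload of dimension $q/2$. Call a site *live* if its flag carries $|0\rangle\langle1|$. We use the following operations and set all other free gates to the identity.

1. Make $F_-$ live, using $E_0=|0,0\rangle\langle u_-|\otimes I$ and $E_1=|1,0\rangle\langle v_-|\otimes I$.
2. Make a fresh neighbor of a live site live, using $E_i=|i,0\rangle\langle i,0|\otimes|i,0\rangle\langle b|$ for a basis vector $b$. Repeat until $2|\Omega|$ sites are live.
3. With ordinary gates, put the live payloads into Bell pairs. Move them by swaps, so that each pair joins a site of $\Omega$ to a site of $A'$.
4. Meanwhile, move $F_+$ onto the axis $\mathbb Ze_a$ during the first $k$ layers, and swap it toward $B$ in every layer of direction $a$. It meets the live site $C$ in layer $t-k$ if $k\ge2$, and the live site $C+1$ in layer $t-2$ if $k=1$. At that gate use $E_0=|0\rangle\langle0|\otimes I\otimes|0,0\rangle\langle u_+|$ and $E_1=|1\rangle\langle1|\otimes I\otimes|0,0\rangle\langle v_+|$.

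Steps 1–3 need a number of layers and a neighborhood of $B$ that depend only on $k$. We choose $c_1$ so that they finish before $F_+$ enters that neighborhood.

Claim 5.6 applies to all the nonunitary steps. In step 1 the input halves separate $u_-$ from $v_-$. All other halves are given by the value of a flag.

The resulting operator on $\Omega$ and the live sites of $A'$ is a scalar times the tensor product of the flags and the Bell projectors. Summing the scalar over all choices of the vectors $b$ gives $y$. So for some choice it has modulus at least $q^{-O(1)}Z_t$. The corresponding matrix has at least $(q/2)^{2|\Omega|}=\Omega(N)$ singular values of size $q^{-O(1)}Z_t$ or more.

By Claim 5.6, this matrix is a linear combination of $L=O(1)$ values of $M$ at unitary gates, with coefficients of total modulus $1$. Weyl's inequality states that
$$\sigma_{L(r-1)+1}\Big(\sum_{i\le L}M_i\Big)\le\sum_{i\le L}\sigma_r(M_i).$$
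Hence one of these values satisfies (5.6), with $r=2\lfloor(q/2)^{2|\Omega|}/(2L)\rfloor$. Lemma 4.2 and (5.5) now give $\sigma_g\ge q^{-O(1)}Z_t/\kappa_g$.

#### 5.2.2 Low Positions

Here the test involves only $O(1)$ gates, and we let all of them be free. We have $\|M\|\le q^{O(1)}$. By Markov's inequality and Lemma 4.4, all the variables $\kappa$ and inverse norms used below are $(nq/\delta)^{O(1)}$, with probability $1-\delta/10$.

**Case $k\ge2$, $s\ge3$.** Use the following gates, and identities elsewhere.

- In layer $t-2k$, create Bell pairs between $\mathbf A$ and $\mathbf A-e_a$.
- Layer $t-k-1$ matches each site of $\mathbf B$ with a site outside $\mathbf B$. Create Bell pairs there. In layer $t-k$, swap the outer halves to $x_a=-1$, which puts them in $A'$.
- On the two lines of direction $a$ through the sites of $W$, create Bell pairs at $x_a=s-1,s$ in layer $a$. Carry their halves by swaps to $x_a=1$ and $x_a=2s-2$.

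Then $M$ has $q^{4m}(q^4-1)$ singular values of size at least $q^{-O(1)}$. Lemma 4.2 and (5.5) give the bound.

**Case $k\ge2$, $s=2$.** Restrict $O_A$ to $x_a=-1$ and $O_+$ to $x_a=2$. At time $t-1$ the slabs $x_a\in\{-1,0\}$ and $x_a\in\{1,2\}$ have disjoint pasts. So these rows form a tensor product $T_B\otimes T_C$, where
$$T_B(R)=(\langle O_AR\rangle)_{O_A},\qquad T_C(R)=(\langle R\tilde O_+\rangle)_{O_+}.$$

The previous argument, with $m=0$ and only its third item, bounds $T_C$ from below on $\mathcal L_0(C)$. By reflection, the covariances $\langle\tilde O_AR\rangle$ control the traceless part of $R\in\mathcal L(B)$. The row $\langle R\rangle$ then controls its scalar part. Both factors thus have least singular value at least $(\delta/nq)^{O(1)}$.

**Case $k=1$.** The past of the gate on $(-1,0)$ in layer $t-1$ is a triangle, which covers the sites $[j-t,t-1-j]$ in layer $j$. It has $t-1$ outputs along its right edge, at sites $0,\dots,t-2$, and $t-1$ outputs along its left edge. Let $\chi$ be the pure state it prepares.

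Read from right to left, the triangle is a circuit from the right outputs to the left outputs. A first-layer gate acts in it as $G^0$, and any other gate acts as $G^{\mathrm R}$. By Lemma 4.4, $\chi$ has full Schmidt rank, and all its Schmidt coefficients are at least $(\delta/nq)^{O(1)}$.

It follows that every operator $X$ on the right outputs equals $\operatorname{Tr}_{\rm left}(\chi O)$ for some $O$ on the left outputs, with $\|O\|_2\le(nq/\delta)^{O(1)}\|X\|_2$. At time $t-1$, this $O$ is supported in $A$.

Now reflect by $x\mapsto2t-3-x$. In the same way, an operator $O_+$ on $\Delta_+$ induces any traceless $X'$ on the inner outputs $t-1,\dots,2t-3$ of the reflected triangle. For this operator $\langle O_+\rangle=0$.

Take $R\in\mathcal L(B)\otimes\mathcal L_0(C)$. Pull it back through the gates on $(1,2),(2,3),\dots,(t-2,t-1)$, in layers $t-1,\dots,2$. This gives an operator $R'$ on the outputs $0,\dots,t-1$ of the two triangles.

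At each of these gates apply Lemma 4.3 with $m=0$, where $\Pi$ projects onto the operators that are traceless on the right input. A least singular value is unchanged by tensoring with an identity map. So the part of $R'$ that is traceless on site $t-1$ has norm $\Omega(\|R\|_2)$.

Finally $Y(OR,O_+)=\operatorname{Tr}(R'(X\otimes X'))$, for arbitrary $X$ and arbitrary traceless $X'$. Letting them range over Paulis gives $\sigma_g\ge(\delta/nq)^{O(1)}$. This completes the proof of Lemma 5.3. ∎

### 5.3 Putting Everything Together

*Proof of Lemma 5.4.* Fix a high position $g$ in layer $t$, and a position $h$ in layer $t+j$. Let $\mathcal G_g$ be the event that Lemma 5.2(a) holds at $g$ for all supports at time $t-2$. This event is $\mathcal F_{t-2}$-measurable. We first show that
$$\mathbb E\big[\mathbf 1[\mathcal G_g]\,N(h,g)^2\mid\mathcal F_{t-2}\big]\le q^{O(j)}Z_t^2.\tag{5.7}$$
As before, this is trivial unless $j/t$ is below a small constant.

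Expand one commutator at time $t-1$ as $\sum_Pc_PP$. Then $\sum_P|c_P|^2\le4$, and the supports are within $O(j)$ of the relevant site $B$, $D_+$ or $D_-$. The coefficients depend only on layers $t$ and above.

Condition on all layers except $t-1$. That layer absorbs a uniformly random Pauli on its outputs, so the terms of $Y$ with distinct $P$ are orthogonal. By Section 3.3, each has a second moment that is $|c_P|^2$ times a mixture of averages of $Y^2$ at time $t-2$. On $\mathcal G_g$ these averages are at most $q^{O(j)}Z_t^2$. There are $q^{O(1)}$ commutators, which proves (5.7).

Now fix a sequence $g_1,\dots,g_m$ with layers $t_1<\dots<t_m$. Put
$$\xi_i=\mathbf 1[\mathcal G_{g_i}]\,\kappa_{g_i}N(g_{i+1},g_i)/Z_{t_i}\quad(i<m),\qquad\xi_m=\kappa_{g_m}.$$
Let $c=c_1+k$ and $t_{m+1}=t_m+1$. Lemma 5.3, (5.7) and Cauchy–Schwarz give
$$\mathbb E[\xi_i^{\alpha/2}\mid\mathcal F_{t_i-c}]\le q^{O(t_{i+1}-t_i)}.$$

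The variable $\xi_i$ is $\mathcal F_{t_{i+1}}$-measurable, and $t_{i+1}\le t_{i+c+1}-c$. So these conditional bounds multiply along each residue class of $i$ modulo $c+1$. Their exponents sum to $O(d)$. Hölder's inequality over the classes gives
$$\mathbb E\Big(\prod_i\xi_i\Big)^{\alpha/(2c+2)}\le q^{O(d)}.$$

For each $g$, the quantity $N(h,g)$ vanishes unless $h$ is one of the $O(d^{k+1})$ positions in the forward lightcone of the test sites. So at most $nq^{O(d)}$ sequences contribute. By Markov's inequality and a union bound, all their products are at most $(n/\delta)^{O(1)}q^{O(d)}$, with probability $1-\delta/10$. By Lemma 5.2, all the events $\mathcal G_g$ hold with probability $1-\delta/10$. Summing over the sequences proves the lemma, and with it Theorem 1.1. ∎
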